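# The Cost of Optional Stopping in Quantum Hypothesis Testing: A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A test supermartingale lets an experimenter watch the evidence against a null hypothesis accumulate and stop at will. For $n$ Bernoulli trials, this freedom lowers the $\log(p)$-value by $O(\log n)$. We determine its cost when each trial delivers a quantum system, so that reading the evidence disturbs the data. For testing a state $\sigma$ against a state $\rho$, with unrestricted quantum memory and joint measurements, the smallest possible loss of expected evidence is zero if the states commute and of order exactly $n^{1/3}$ otherwise. For pure $\rho$ it is asymptotic to $a(8Vn/9)^{1/3}$, where $V$ is the relative entropy variance and $-a$ is the first zero of the Airy function. If the evidence is read only $K\le n^{1/3}$ times, the loss is $(K/2)\log(n/K^3)+O(K\log\log n)$ for every non-commuting pair. We also obtain a single test martingale that attains both the first- and second-order terms of the quantum Stein lemma.

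## I. Introduction

Experiments that certify quantum behavior are often analyzed with test supermartingales [1, 2]. The running value of such a process is the inverse of a $p$-value, and it remains so if it is used to decide when to stop. Wills, Knill, Coakley and Zhang [3] asked what this robustness costs. For Bernoulli trials, they found that a particular test supermartingale trails the exact $\log(p)$-value by $\log n+O(1)$. This is negligible next to the fluctuations of order $\sqrt n$ between experiments.

That comparison begins after the measurements have been made. In a quantum experiment, the measurements are part of the test. Against a null state $\sigma$, the best gain per copy of $\rho$ is the relative entropy $D=D(\rho\|\sigma)$. If $n$ is fixed, one joint measurement yields expected evidence $nD-O(\log n)$ [4], and the optimal term of order $\sqrt n$ at fixed power is also known [5, 6]. Measuring copies separately gives a strictly smaller rate unless the states commute [7]. An experimenter who wants both the optimal rate and a running $p$-value must therefore keep the data coherent while continually reading them.

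Sequential quantum tests have been studied mainly at first order. Ref. [8] bounds their mean duration in terms of $D$, and Ref. [9] approaches the rate $D$ by measuring and discarding long blocks. Refs. [10, 11] treat composite hypotheses and the problem of learning the measurement. For classical data, the loss we study vanishes for simple hypotheses, and Ref. [12] finds an iterated-logarithm price for composite nulls. For quantum data, we know of no earlier super-logarithmic lower bound and no earlier $o(\sqrt n)$ upper bound.

Here we show that the loss is of order $n^{1/3}$ for every non-commuting pair, and we find the leading constant for pure $\rho$. Thus the logarithmic cost found in Ref. [3] does not persist. Its qualitative conclusion, that the cost is below the statistical fluctuations, does persist, although tests that measure and discard equal blocks do not achieve this.

Several ideas in the proofs come from other subjects. We use the Nussbaum–Szkoła distribution [13] and pinching [4]. Our measure of coherence is a version of the relative entropy of frameness [14], and the memory acts much like the phase references used in work extraction [15, 16]. The construction simulates a classical tracking problem of the kind studied in nonanticipatory rate-distortion theory [17]. The Airy profile is familiar from phase estimation at fixed mean energy [18].

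Sect. II defines the problem. Sect. III states and discusses the results, and Sect. IV explains the mechanism informally. Sect. V lists what remains open. All proofs are in the Appendix.

## II. Basic Concepts

Logarithms are natural. We write $S$ for von Neumann or Shannon entropy and $D(\xi\|\eta)=\operatorname{tr}\xi(\log\xi-\log\eta)$. Each trial delivers a system $A_k$ of dimension $d$. The systems are independent, with state $\sigma>0$ under the null and state $\rho$ under the alternative. Put
$$D=D(\rho\|\sigma),\qquad V=\operatorname{tr}\rho(\log\rho-\log\sigma-D)^2 .$$

A *monitor* has a quantum memory of arbitrary finite dimension, which may grow with time. At trial $k$ it applies an instrument with finitely many outcomes to the memory and $A_k$ jointly. The instrument may depend on earlier outcomes. The outcomes obtained so far form the *record*, whose distributions under the two hypotheses are $\mathbb P_\rho$ and $\mathbb P_\sigma$.

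A test supermartingale is a non-negative $\mathbb P_\sigma$-supermartingale that is determined by the record and starts at $1$. Following Refs. [1, 3], we judge it by its expected logarithm under the alternative, which we call its gain.

Let $\mathrm{KL}_k$ be the Kullback–Leibler divergence of $\mathbb P_\rho$ from $\mathbb P_\sigma$ for the record after $k$ trials. Every function $T\ge0$ of this record satisfies
$$\mathbb E_\rho\log T\le \mathrm{KL}_k+\log\mathbb E_\sigma T. \tag{1}$$
The likelihood ratio $T_k$ of the record is a test martingale that attains equality at every $k$. We therefore define the monitor's *gap* as
$$g_k=kD-\mathrm{KL}_k\ge0 .$$
The costs of having the evidence available after every trial, or at $K$ equally spaced looks, are
$$R_n=\inf\ \max_{k\le n}g_k,\qquad R_{n,K}=\inf\ \max_{j\le K}g_{jn/K}.$$
The infima are over all monitors, and $K$ divides $n$.

Lower bounds on the gap apply to all $p$-values. If $P$ is a $p$-value computed from the record at a fixed time $k\ge2$, then $T=P^{1/k-1}/k$ has $\mathbb E_\sigma T\le1$. Eq. (1) gives
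$$\mathbb E_\rho(-\log P)\le kD-g_k+\log k+O(1). \tag{2}$$

## III. Comparison of Gains

If $\rho$ and $\sigma$ commute, measuring in a common eigenbasis gives $R_n=0$. To describe the other case, write $\rho=\sum_i r_i|i\rangle\langle i|$ and define
$$\Gamma=\sum_{i,j}|\langle i|\log\sigma|j\rangle|^2\left(\frac{r_i+r_j}{2}-r_ir_j\frac{\log r_i-\log r_j}{r_i-r_j}\right), \tag{3}$$
where the bracket is extended by continuity. This quantity has the form of a skew information [19].

The subtracted term lies between $0$ and $\sqrt{r_ir_j}$, so the bracket is non-negative and vanishes exactly when $r_i=r_j$. Hence $\Gamma>0$ if and only if the states do not commute. Moreover,
$$\Gamma\le\sum_{i\ne j}r_i|\langle i|\log\sigma|j\rangle|^2\le V,$$
with equality throughout for pure $\rho$. Let $-a=-2.338\ldots$ be the first zero of the Airy function $\mathrm{Ai}$.

**Theorem 1.** *If $\rho$ and $\sigma$ do not commute, then*
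$$(1-o(1))\,a\left(\frac{8\Gamma n}{9}\right)^{1/3}\le R_n\le a\left(\frac{8Vn}{9}\right)^{1/3}+O(n^{0.31}).$$
*In particular, $R_n=\Theta(n^{1/3})$, and $R_n\sim a(8Vn/9)^{1/3}$ for pure $\rho$.*

As an example, take a coherent version of Bernoulli trials. Let $\sigma=\varphi|1\rangle\langle1|+(1-\varphi)|0\rangle\langle0|$ with $\varphi\ne1/2$, and let $\rho$ be the pure state $\sqrt\theta|1\rangle+\sqrt{1-\theta}|0\rangle$ with $0<\theta<1$. Then
$$R_n\sim 2.248\ldots\times\left(n\,\theta(1-\theta)\log^2\frac{1-\varphi}{\varphi}\right)^{1/3}.$$

By Eq. (2), the lower bound in Thm. 1 holds even if each reported $p$-value only has to be valid at its own time. The cost comes from making the value available, which any stopping rule based on that value requires. The next theorem shows how it builds up with the number of looks.

**Theorem 2.** *If $\rho$ and $\sigma$ do not commute, then uniformly over divisors $K\le n^{1/3}$ of $n$,*
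$$R_{n,K}=\frac K2\log\frac{n}{K^3}+O(K\log\log n).$$

The leading term does not depend on the states. When $K$ is small, each look costs a factor of about $\sqrt n$ in the test statistic.

Thm. 2 also quantifies the performance of tests that measure and discard blocks of a common length $m$. Each block loses at least $R_{m,1}$. This is positive for every $m$ [7], so it is at least a constant times $\log(m+1)$. Waiting for the first block produces the gap $(m-1)D$. For every choice of $m$, the largest gap up to time $n$ is therefore $\Omega(\sqrt{n\log n})$, which exceeds the statistical fluctuations. Keeping coherence between readings avoids this.

**Theorem 3.** *If $\rho$ and $\sigma$ do not commute, there is one monitor, with no horizon, for which $g_k=O(k^{1/3})$ and, under $\rho$,*
$$\frac{\log T_k-kD}{\sqrt k}\xrightarrow{D}N(0,V).$$

Thus the $\epsilon$-quantile of its $\log(p)$-value is $kD+\sqrt{kV}\,\Phi^{-1}(\epsilon)+o(\sqrt k)$, where $\Phi$ is the standard normal distribution function. This matches the best test designed for that particular $k$ and power $1-\epsilon$ [5, 6].

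The lower bounds are proved in App. D, the upper bounds in App. E, and Thm. 3 in App. F.

## IV. Origin of the Cube Root

This section is an informal guide and is not used in the proofs.

The gap has two parts. Some relative entropy has been destroyed by measurement, and some remains in the memory as a *reserve*. The reserve is the mean of a log-likelihood variable that is essentially non-negative.

New trials spread the distribution $f$ of this variable. For pure $\rho$ the spreading is coherent, and it raises the entropy of $f$ at the rate $VJ(f)/2$, where $J(f)=\int f'^2/f$ is the Fisher information. A measurement that narrows $f$ again destroys as much relative entropy as it removes entropy from $f$.

A density on the half-line with mean $b$ has $J(f)\ge16a^3/(27b^2)$. Keeping the reserve at $b$ for $n$ trials thus gives a gap of order $b+n/b^2$, which is smallest for $b$ of order $n^{1/3}$. The best schedule spends the reserve as fast as losses accrue. This means $b'=-8a^3V/(27b^2)$ with $b(n)=0$, and so $b(0)=a(8Vn/9)^{1/3}$.

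The main difficulty in the lower bound is that a general instrument need not respect this picture. We handle it with a divergence that obeys data processing exactly and falls short of the relative entropy by almost exactly the coherence in the memory.

## V. Conclusion

For non-commuting states, continuous access to the evidence has a polynomial cost, and its exponent is $1/3$. The cost can still be kept below the variation between experiments, provided that the memory stays coherent between readings.

For mixed $\rho$, we have determined the order of $R_n$ and the leading term of $R_{n,K}$, but not the constant in Thm. 1. Our results concern expected logarithmic evidence and simple hypotheses. Composite quantum nulls, such as the set of separable states, remain open.

## VI. Appendix

### A. Preliminaries

Throughout, $\rho$ and $\sigma$ do not commute, $n$ is large, and constants depend at most on $\rho$ and $\sigma$. Set
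$$\delta=n^{-2},\qquad N=n^5 .$$
The letters $\xi,\zeta,\tau$ denote states, and $\eta$ denotes a positive definite operator, in any finite dimension. We obtain $\eta^\uparrow$ by rounding each eigenvalue of $\eta$ up to the set $e^{\delta\mathbb Z}$. Mutual information is $I$, and differential entropy is $h$.

We use data processing, strong subadditivity and the Holevo bound freely. We also use that a state is at most $r$ times its pinching by $r$ projections, and that an integer variable with $\mathbb E|Y-c|\le L$ for some $c$ and $L\ge1$ has entropy at most $\log L+O(1)$. Three further published results are needed.

* For $1<\alpha\le2$ and $p=1-1/\alpha$, let $\widetilde D_\alpha(\xi\|\eta)=p^{-1}\log\|\eta^{-p/2}\xi\eta^{-p/2}\|_\alpha$. This divergence does not increase under channels or when $\eta$ is increased. It lies between $D(\xi\|\eta)$ and $(\alpha-1)^{-1}\log\operatorname{tr}\xi^\alpha\eta^{1-\alpha}$ [20, 21].
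* If $X$ has density $f$ and $B$ is an independent normal variable of variance $v$, then $h(X+B)-h(X)\le vJ(f)/2$. This follows from de Bruijn's identity and the decrease of $J$ under convolution [22].
* A centered sum of $m\le n$ independent copies of a fixed bounded variable can be coupled to a centered normal variable of the same variance so that they differ by $O(\log n)$, except with probability $n^{-20}$ [23].

Let $\xi$ and $\eta$ have eigenvalues $x_i,e_j$ and eigenvectors $u_i,v_j$. The Nussbaum–Szkoła variable $Z(\xi,\eta)$ equals $\log(x_i/e_j)$ with probability $x_i|\langle u_i,v_j\rangle|^2$. The definition also applies to singular $\eta$ whose support contains that of $\xi$. We have
$$\mathbb EZ=D(\xi\|\eta),\qquad \mathbb Ee^{sZ}=\operatorname{tr}\xi^{1+s}\eta^{-s}\ \ (s>0),\qquad \mathbb Ee^{-Z}\le\operatorname{tr}\eta .$$
Tensor products correspond to independent sums, and $Z(\rho,\sigma)$ has variance $V$.

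Call $\tau$ a *cover* of $(\xi,\eta)$ if $\tau$ commutes with $\eta$ and $\xi\le N\tau$.

**Lemma 4.** *If $\xi\le N\tau$, then $Z=Z(\xi,\tau)$ satisfies, for $0\le s\le1/(5\log N)$,*
$$\mathbb EZ\le\log N,\qquad \mathbb E\big(Z^2e^{s|Z|}\big)=O(\log^2N),\qquad \mathbb P(|Z|>25\log n)\le2n^{-20}. \tag{4}$$
*If $\tau$ is a cover of $(\xi,\eta)$, the outcome $G$ of measuring $\log\tau-\log\eta$ in the state $\xi$ can be coupled to $Z(\xi,\eta)$ so that $Z(\xi,\eta)-G$ has the distribution of $Z(\xi,\tau)$.*

*Proof.* Since $\xi^{1/2}\tau^{-1}\xi^{1/2}\le N$, we have $\mathbb Ee^Z\le N$ and $\mathbb Ee^{|Z|}\le N+1$. The first and third bounds follow from Jensen's and Markov's inequalities. For the second, split at $|Z|=4\log N$, beyond which $Z^2e^{s|Z|}=O(e^{|Z|}/N)$. For the coupling, take the $v_j$ to be a common eigenbasis of $\tau$ and $\eta$, and define all three variables from the same pair $(i,j)$. ∎

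**Lemma 5.** *For each $b>0$ there is a density on $[0,\infty)$ with mean $b$ and Fisher information $16a^3/(27b^2)$. Conversely, there are numbers $a_\Lambda$ with $a_\Lambda\to a$ as $\Lambda\to\infty$ such that every variable $X$ with a smooth positive density $f$ satisfies*
$$J(f)\ge\frac{16a_\Lambda^3}{27\,(\mathbb EX^++\Lambda\,\mathbb EX^-)^2}.$$

*Proof.* The ground state of $-d^2/dx^2+x$ on the half-line with a Dirichlet condition is $\psi\propto\mathrm{Ai}(x-a)$, with energy $a$. Stationarity under dilation gives $\int\psi'^2=a/3$ and $\int x\psi^2=2a/3$. Since $J(\psi^2)=4\int\psi'^2$, rescaling $\psi^2$ proves the first claim.

Let $a_\Lambda\le a$ be the ground state energy of $-d^2/dx^2+x^++\Lambda x^-$ on the line. As $\Lambda\to\infty$, the ground states are bounded in $H^1$ and their squares are tight. Every subsequential limit has norm one and vanishes on the negative half-line. Lower semicontinuity gives $a_\Lambda\to a$. By scaling,
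$$J(f)/4+\lambda^3(\mathbb EX^++\Lambda\mathbb EX^-)\ge\lambda^2a_\Lambda$$
for every $\lambda>0$. Optimize over $\lambda$. ∎

### B. A Divergence That Discounts Coherence

For $0<p\le1/2$, put $\alpha=1/(1-p)$ and
$$D_p(\xi\|\eta)=\sup_{\omega>0}\frac1p\Big(\operatorname{tr}\xi\log\omega-\log\|\eta^{p/2}\omega\eta^{p/2}\|_{1/p}\Big). \tag{5}$$
This interpolates, along the Golden–Thompson family of Ref. [24], between the variational formulas for the relative entropy and the measured relative entropy [7].

**Lemma 6.** *$D_p$ does not increase under channels. If $\eta\le\eta'\le e^\epsilon\eta$, then $|D_p(\xi\|\eta)-D_p(\xi\|\eta')|\le\epsilon$.*

*Proof.* Hölder duality gives
$$\|\eta^{p/2}\omega\eta^{p/2}\|_{1/p}=\max_\zeta\ \operatorname{tr}(\zeta\omega)\,e^{-p\widetilde D_\alpha(\zeta\|\eta)}. \tag{6}$$
This implies the second claim.

Let $\mathcal E$ be a channel and $\omega$ a candidate in Eq. (5) for $(\mathcal E\xi,\mathcal E\eta)$. Use $\mathcal E^*\omega$ as a candidate for $(\xi,\eta)$. The first term does not decrease, because $\log\mathcal E^*\omega\ge\mathcal E^*\log\omega$. The norm does not increase, by Eq. (6) and data processing for $\widetilde D_\alpha$. ∎

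Let $\beta(t)=(\pi/2)\operatorname{sech}^2(\pi t)$. This probability density, familiar from multivariate trace inequalities [25], has characteristic function $(u/2)/\sinh(u/2)$. Let $\Theta$ have density $\beta(t/p)/p$, and define
$$\bar\xi=\mathbb E\,\eta^{i\Theta}\xi\eta^{-i\Theta},\qquad \chi(\xi,\eta)=S(\bar\xi)-S(\xi).$$
Thus $\chi$ is the Holevo information that the rotated state carries about $\Theta$.

**Lemma 7.** *Suppose $(\xi,\eta)$ has a cover $\tau>0$ and $1/N\le p\le1/(10\log N)$. Then $0\le\chi(\xi,\eta)\le\log N$, and*
$$D_p(\xi\|\eta)=D(\xi\|\eta)-\chi(\xi,\eta)+O(p\log^2N)$$
*with an absolute constant.*

*Proof.* Let $c=\operatorname{tr}\xi(\log\tau-\log\eta)$. Since the rotations fix $\tau$, we have $\chi=D(\xi\|\tau)-D(\bar\xi\|\tau)$. This gives the bounds on $\chi$. It also reduces the main claim to
$$D_p(\xi\|\eta)=c+D(\bar\xi\|\tau)+O(p\log^2N).$$

We first record a continuity bound. For $\zeta_1,\zeta_2\le N\tau$,
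$$|D(\zeta_1\|\tau)-D(\zeta_2\|\tau)|\le\|\zeta_1-\zeta_2\|_1\log N+2/N. \tag{7}$$
Indeed, let $L=\log\big((1-1/N)\zeta_1+\tau/N\big)-\log\tau$. Operator monotonicity gives $\|L\|\le\log N$ and $\operatorname{tr}\zeta_1L\ge D(\zeta_1\|\tau)-2/N$. Non-negativity of relative entropy gives $\operatorname{tr}\zeta_2L\le D(\zeta_2\|\tau)$. Eq. (7) follows by symmetry.

Set $\omega_0=\tau^p\eta^{-p}$ and write $\omega=\omega_0^{1/2}Q\omega_0^{1/2}$ in Eq. (5). The norm there becomes $\|\tau^{p/2}Q\tau^{p/2}\|_{1/p}$. With $\Delta=\omega-\omega_0$ and $R_s=(\omega_0+s)^{-1}$, the resolvent identity gives
$$\log\omega=\log\omega_0+\int_0^\infty R_s\Delta R_s\,ds-\int_0^\infty R_s\Delta(\omega+s)^{-1}\Delta R_s\,ds .$$
The last integral is non-negative. If $\epsilon=\|Q-1\|\le1/2$, it is at most $2\epsilon^2$, because $\Delta(\omega+s)^{-1}\Delta\le2\epsilon^2\omega_0$ and $\int_0^\infty\omega_0R_s^2\,ds=1$. Evaluating the first integral in an eigenbasis of $\omega_0$ shows that it equals $\int\beta(t)\,\omega_0^{it}(Q-1)\omega_0^{-it}dt$.

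Define $\hat\xi=\int\beta(t)\,\omega_0^{-it}\xi\omega_0^{it}dt$, which satisfies $\hat\xi\le N\tau$. We have shown that
$$-2\epsilon^2\le\operatorname{tr}\xi\log\omega-pc-\operatorname{tr}\hat\xi(Q-1)\le0, \tag{8}$$
where only the left inequality requires $\epsilon\le1/2$.

For the upper bound on $D_p$, scale $Q$ so that $\operatorname{tr}\hat\xi Q=1$. This does not change the objective in Eq. (5). Eqs. (6) and (8) give
$$D_p(\xi\|\eta)\le c+\widetilde D_\alpha(\hat\xi\|\tau)\le c+D(\hat\xi\|\tau)+O(p\log^2N).$$
The last step expands $\log\mathbb Ee^{(\alpha-1)Z(\hat\xi,\tau)}$ to second order using Eq. (4).

For the lower bound, let $\zeta=(1-1/N)\hat\xi+\tau/N$ and choose
$$Q\propto\tau^{-p/2}\big(\tau^{-p/2}\zeta\tau^{-p/2}\big)^{\alpha-1}\tau^{-p/2},\qquad\operatorname{tr}\zeta Q=1 .$$
This is the equality case of Hölder's inequality, so the norm equals $e^{-p\widetilde D_\alpha(\zeta\|\tau)}$. We have $\tau/N\le\zeta\le N\tau$ and $(1-p)(\alpha-1)=p$. Operator monotonicity of $x^{\alpha-1}$ then gives $N^{-4p}\le Q\le N^{4p}$.

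Consequently $\epsilon\le1/2$, $\epsilon=O(p\log N)$ and $|\operatorname{tr}\hat\xi(Q-1)|\le2\epsilon/N$. By Eqs. (8) and (7),
$$D_p(\xi\|\eta)\ge c+D(\zeta\|\tau)-O(p\log^2N)\ge c+D(\hat\xi\|\tau)-O(p\log^2N).$$

It remains to replace $\hat\xi$ by $\bar\xi$. We have $\omega_0^{-it}=\eta^{ipt}\tau^{-ipt}$ and
$$\|\tau^{-is}\xi\tau^{is}-\xi\|_1\le2\|\tau^{-is}\xi^{1/2+is}-\xi^{1/2}\|_2\le2|s|\big(\mathbb EZ(\xi,\tau)^2\big)^{1/2}.$$
Hence $\|\hat\xi-\bar\xi\|_1=O(p\log N)$, and Eq. (7) completes the proof. ∎

### C. Coherence Supplied by New Trials

A *clock* is a family of pure states $e^{-itG}\psi$, where $G$ has spectrum in $\delta\mathbb Z$. Its *energy* is the outcome of measuring $G$ in $\psi$. If the energy has distribution $q$, the clock is isometric to $\sum_x\sqrt{q(x)}\,e^{-itx}|x\rangle$. Energies add independently under tensor products.

**Lemma 8.** *Let $p=n^{-0.15}$, $m=\lfloor n^{0.6}\rfloor$ and $u=n^{0.3}$. Suppose the family $\eta^{it}\xi\eta^{-it}$ is a marginal of a clock whose energy $X$ has $\mathbb EX^+\le b+2$ and $\mathbb EX^-\le1$. Then, for a constant $C$ and uniformly in $\xi,\eta$ and $b\ge0$,*
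$$\chi\big(\xi\otimes\rho^{\otimes m},\eta\otimes(\sigma^\uparrow)^{\otimes m}\big)-\chi(\xi,\eta)\ge(1-o(1))\frac{8a^3\Gamma\,m}{27(b+Cu\log n)^2}-O(n^{-0.15}).$$

*Proof.* Let $H=-\log\sigma^\uparrow$, and let $M$ be the system carrying $\xi$. The left side equals $S(A^m|M)-mS(\rho)$, evaluated in the state averaged over $\Theta$. By strong subadditivity, it can only decrease when $M$ is enlarged.

We enlarge $M$ to the given clock, together with an auxiliary clock whose energy has distribution $\kappa(x)\propto\operatorname{sech}^2(x/u)$ on $\delta\mathbb Z$. The auxiliary space is infinite-dimensional, but all entropies below are finite.

*Passing to a uniform phase.* All rotations are periodic in $t$ with period $2\pi/\delta$. The canonical phase measurement on the auxiliary clock estimates $t$ with an error $E\in[-\pi/\delta,\pi/\delta]$. This error is independent of $t$, and its density at $s$ is proportional to $|\sum_x\sqrt{\kappa(x)}e^{ixs}|^2$. By Parseval's identity,
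$$\mathbb EE^2\le\frac{\pi^2}{4\delta^2}\sum_x\big(\sqrt{\kappa(x+\delta)}-\sqrt{\kappa(x)}\big)^2=O(u^{-2}).$$

Let $U$ be uniform on the circle and independent of $\Theta$, and rotate all systems by $U+\Theta$. The conditional entropy to be bounded becomes
$$S(A^m|MU)=S(A^m|M)-I(U;A^m|M).$$
With differential entropies taken on the circle, data processing and the Holevo bound give
$$I(U;A^m|M)\le I(U;U+\Theta)-I(U;U+\Theta+E)=h(\Theta+E)-h(\Theta).$$
The wrapped density $\mu$ of $\Theta$ has a $(2\pi/p)$-Lipschitz logarithm. Since $h(\Theta+E)\le-\mathbb E\log\mu(\Theta+E)$, the last difference is at most $(2\pi/p)\mathbb E|E|=O(n^{-0.15})$. We may therefore assume that the phase is uniform.

*One trial at a time.* Expand $S(A^m|M)=\sum_jS(A_j|MA_1\cdots A_{j-1})$. Each term decreases further if we adjoin purifications of $A_1,\dots,A_{j-1}$. The conditioning system is then a clock with energy distribution
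$$q(x)=\mathbb E\,\kappa(x-X-X'),$$
where $X'$ is a sum of $j-1$ independent outcomes of measuring $H$ in $\rho$. This formula defines $q$ for all real $x$, with $|q'|=O(q/u)$ and $|q''|=O(q/u^2)$.

Averaging over the uniform phase pinches the joint state by total energy. The block with total energy $x$ is $q(x-H)^{1/2}\rho\,q(x-H)^{1/2}$. It has the same spectrum as $\rho^{1/2}q(x-H)\rho^{1/2}$, and the latter operators sum to $\rho$. The clock's marginal has entropy $S(q)$. With $Q_x=q(x-H)/q(x)$, it follows that
$$S(A_j|\text{clock})-S(\rho)=\sum_{x\in\delta\mathbb Z}q(x)\Big(\operatorname{tr}\rho\,Q_x\log Q_x-D\big(\rho^{1/2}Q_x\rho^{1/2}\|\rho\big)\Big). \tag{9}$$

Write $Q_x=1+\Xi$, where $\Xi=-(q'/q)(x)H+O(u^{-2})$. On expanding the bracket in Eq. (9), the linear terms cancel, leaving
$$\frac12\operatorname{tr}\rho\,\Xi^2-\frac12\sum_{i,l}r_ir_l\frac{\log r_i-\log r_l}{r_i-r_l}|\Xi_{il}|^2+O(u^{-3})=\frac\Gamma2\left(\frac{q'(x)}{q(x)}\right)^2+O(u^{-3}).$$
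The relative entropy is expanded on the support of $\rho$. The rounding of $\sigma$ is absorbed in the error term.

Replacing sums by integrals changes Eq. (9) by $O(\delta)$. It therefore equals $\Gamma J(f)/2+O(u^{-3})$, where $f$ is the density of
$$X''=X+(X'-\mathbb EX')+uL$$
and $L$ is independent with density proportional to $\operatorname{sech}^2$. Since $\sqrt m\le u$, we have $\mathbb E(X'')^+\le b+O(u)$ and $\mathbb E(X'')^-=O(u)$. Apply Lem. 5 with $\Lambda=\log n$ and sum over $j$, noting that $mu^{-3}\le n^{-0.3}$. ∎

### D. Lower Bounds

We first regularize the monitor. Refine its outcomes so that each has one Kraus operator. This can only increase every $\mathrm{KL}_k$. Given the record, the memory then lies in the range of an operator defined on $(\mathbb C^d)^{\otimes k}$, so we may take its dimension to be $d^n$.

Next, after each trial, replace the memory by the maximally mixed state with probability $e^{-n^2}$. This moves both record distributions by at most $ne^{-n^2}$ in total variation. The original likelihood ratio $T_k$ is at most $\|\sigma^{-1}\|^n$. Applying Eq. (1) to $\max(T_k,e^{-n})$, with $T_k=0$ on previously impossible records, shows that no gap increases by more than $o(1)$. It suffices to bound the gaps of the modified monitor.

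After $k$ trials, the joint states of record and memory are
$$\rho_k=\bigoplus_{\mathbf y}\mathbb P_\rho(\mathbf y)\rho_{\mathbf y},\qquad\sigma_k=\bigoplus_{\mathbf y}\mathbb P_\sigma(\mathbf y)\sigma_{\mathbf y},$$
where the sums are over records with $\mathbb P_\sigma(\mathbf y)>0$. Define the reserve
$$b_k=\sum_{\mathbf y}\mathbb P_\rho(\mathbf y)D(\rho_{\mathbf y}\|\sigma_{\mathbf y}).$$
Then $D(\rho_k\|\sigma_k)=\mathrm{KL}_k+b_k\le kD$, so $0\le b_k\le g_k$.

For $0\le m\le n$, let $\chi_k^{(m)}$ be the value of $\chi$ for the pair $\big(\rho_k\otimes\rho^{\otimes m},\ \sigma_k^\uparrow\otimes(\sigma^\uparrow)^{\otimes m}\big)$. Within each record, the second operator has $O(n^2/\delta)\le N/2$ distinct eigenvalues. Pinching the first operator by it, and averaging the result with the normalized second operator, gives a positive definite cover.

Put $F_k=kD-D_p(\rho_k\|\sigma_k)$, so that $F_0=0$. The next $m$ steps of the monitor form a channel on the record, the memory and $m$ new systems. Lems. 6 and 7 therefore give
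$$F_k=g_k-b_k+\chi_k^{(0)}+O(p\log^2n), \tag{10}$$
$$F_{k+m}-F_k\ge\chi_k^{(m)}-\chi_k^{(0)}-O(p\log^2n). \tag{11}$$

We also need a clock for $(\rho_k,\sigma_k^\uparrow)$. Purify $\rho_k$ with a reference basis labeled by $\mathbf y$ and the eigenvectors of $\rho_{\mathbf y}$ with positive eigenvalues $r_{\mathbf y,i}$. Give the reference vector $(\mathbf y,i)$ the energy $\log(r_{\mathbf y,i}\mathbb P_\sigma(\mathbf y))$, rounded to $\delta\mathbb Z$. Use the generator $-\log\sigma_k^\uparrow$ on the original system.

The total energy $X$ is within $2\delta$ of $Z(\rho_{\mathbf y},\sigma_{\mathbf y})$, with $\mathbf y$ drawn from $\mathbb P_\rho$. Since $\mathbb Ee^{-Z}\le1$, we have $\mathbb EZ^-\le1/e$, and hence
$$\mathbb EX^-\le1,\qquad\mathbb EX^+\le b_k+2. \tag{12}$$

*Proof of the lower bound in Thm. 1.* Let $R=\max_{k\le n}g_k$. We may assume $R\le a(8\Gamma n/9)^{1/3}$. Choose $p,m,u$ as in Lem. 8 and set
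$$z_k=R-F_k+n^{0.31}.$$
By Eq. (10), $b_k+n^{0.31}/2\le z_k=O(n^{1/3})$. In particular, $z_k\ge b_k+Cu\log n$. Lem. 8 and Eqs. (11) and (12) yield
$$z_{k+m}\le z_k-(1-o(1))\frac{8a^3\Gamma m}{27z_k^2}.$$
Here we absorbed the error $O(n^{-0.15}\log^2n)$, using $m/z_k^2=\Omega(n^{-1/15})$.

The subtracted term is $o(z_k)$, so
$$z_{k+m}^3\le z_k^3-(1-o(1))\,8a^3\Gamma m/9 .$$
Sum over $\lfloor n/m\rfloor$ blocks. Since every $z_k$ is positive, $(R+n^{0.31})^3\ge(1-o(1))\,8a^3\Gamma n/9$. ∎

*Proof of the lower bound in Thm. 2.* Take $m=n/K$ and $p=1/\log^2n$, so that the errors in Eqs. (10) and (11) are $O(1)$. Let $R$ be the largest gap at a look. We may assume $R\le K\log n$.

Because the states do not commute, some two-outcome measurement of $(\sigma^\uparrow)^{it}\rho(\sigma^\uparrow)^{-it}$ has a success probability whose derivative is bounded away from zero on a fixed interval about $t=0$. The phase $\Theta$ leaves this interval with probability $e^{-\Omega(\log^2n)}$. Thus $m$ copies estimate $\Theta$ with mean absolute error $O(m^{-1/2})$. Since $h(\Theta)=\log p+O(1)$, the Holevo bound gives
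$$\chi_k^{(m)}\ge\log(p\sqrt m)-O(1).$$

Next, $\chi_k^{(0)}$ is at most the entropy of the averaged clock in Eq. (12). Pinch this clock by $\lfloor X\rfloor$, which cannot lower the entropy. The index $\lfloor X\rfloor$ contributes at most $\log(1+b_k)+O(1)$.

Within one block, we can shift the generator $G$ to have norm at most $1$. By Taylor's theorem, $e^{-itG}\psi$ has weight at most $|t|^j/j!$ outside the span of $\psi,\dots,G^{j-1}\psi$. In the corresponding Gram–Schmidt basis, the mean index of the averaged state is at most $\mathbb Ee^{|\Theta|}=O(1)$, so its entropy is $O(1)$. At each look we therefore have
$$\chi_k^{(0)}\le\log(1+R)+O(1).$$

Summing Eq. (11) and applying Eq. (10) at time $n$ gives
$$R\ge K\log(p\sqrt m)-(K+1)\log(1+R)-O(K)\ge\frac K2\log\frac n{K^3}-O(K\log\log n).\qquad∎$$

### E. Upper Bounds

Our monitors store the systems they receive. To each record $\mathbf y$ with probability $P(\mathbf y)>0$ under $\rho$, we attach the conditional state $\xi$ of the memory and an operator $\eta>0$ with the following property:

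(∗) Under the null, the unnormalized state of the memory for this record is at most $P(\mathbf y)\eta$.

A new trial replaces $(\xi,\eta)$ by $(\xi\otimes\rho,\eta\otimes\sigma^\uparrow)$. This raises $D(\xi\|\eta)$ by at least $D-\delta$.

Let $\tau$ be the pinching of $\xi$ by the eigenprojections of $\eta$. Let $G=\log\tau-\log\eta$, with the value $-\infty$ on the kernel of $\tau$. We use the same letter for the outcome of measuring $G$ in $\xi$. In all constructions, $\eta$ has at most $N$ distinct eigenvalues. Thus $\tau$ is a cover, and
$$\operatorname{tr}\eta e^G=1,\qquad\mathbb EG=D(\xi\|\eta)-D(\xi\|\tau)\ge D(\xi\|\eta)-\log N. \tag{13}$$

A *reading* is specified by a probability kernel $W(y|g)$ and a positive function $\widehat W\ge W$. Its Kraus operators are $W_y^{1/2}$, where $W_y=W(y|G)$. For an outcome of probability $\pi_y>0$, the updated pair is
$$\xi_y=W_y^{1/2}\xi W_y^{1/2}/\pi_y,\qquad\eta_y=\widehat W(y|G)\,\eta/\pi_y .$$
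Property (∗) is preserved because $G$ commutes with $\eta$.

**Lemma 9.** *Let $Y$ be drawn from $W(\cdot|G)$, and put $\varepsilon=\log\big(\widehat W(Y|G)/W(Y|G)\big)$. Then*
$$\sum_y\pi_yD(\xi_y\|\eta_y)\ge D(\xi\|\eta)-I(G;Y)-\mathbb E\varepsilon .$$
*Moreover, one can adjoin a variable $Z'$, distributed as $Z(\xi_y,\eta_y)$ given $Y=y$, such that $Z'-G+\varepsilon$ satisfies Eq. (4).*

*Proof.* The state $\xi_y$ has the spectrum of $\xi^{1/2}W_y\xi^{1/2}/\pi_y$. Concavity of entropy therefore gives Lindblad's inequality $\sum_y\pi_yS(\xi_y)\le S(\xi)$ [26]. Also,
$$\sum_y\pi_y\operatorname{tr}\xi_y\log\eta_y=\operatorname{tr}\xi\log\eta+I(G;Y)+\mathbb E\varepsilon .$$
This proves the inequality.

Since $\operatorname{tr}\tau W_y=\operatorname{tr}\xi W_y$, the operator $\tau_y=W_y\tau/\pi_y$ is a cover of $(\xi_y,\eta_y)$. Measuring $\log\tau_y-\log\eta_y$ in $\xi_y$ gives the conditional distribution of $G-\varepsilon$ given $Y=y$. Apply Lem. 4. ∎

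*Proof of the upper bound in Thm. 2.* Let $m=n/K$.

If $K\le\log n$, treat the blocks separately. Take $\xi=\rho^{\otimes m}$, obtain $\eta$ by rounding $\sigma^{\otimes m}$ up to integer powers of $e$, measure $G$, and use the statistic $e^G$. By Lindblad's inequality, $D(\xi\|\tau)=S(\tau)-S(\xi)$ is at most the entropy of the eigenspace index. This index has variance $O(m)$, so its entropy is at most $\frac12\log m+O(1)$. The total gap is at most $\frac K2\log n+O(K)$, which suffices.

If $\log n<K\le n^{1/3}$, read $Y_j=\lfloor G/K\rfloor$ at look $j$, using $\widehat W=1$, so that $\varepsilon=0$. Put $Y_0=0$. Lems. 4 and 9 and additivity of $Z$ give
$$\mathbb E|K(Y_j-Y_{j-1})-mD|=O(K+\log n+\sqrt m)=O(\sqrt m).$$
Hence $Y_j$ has conditional entropy at most $\log(\sqrt m/K)+O(1)$ given the past. By Lem. 9, this bounds the expected decrease of $D(\xi\|\eta)$ at each reading.

By (∗) and Eq. (13), $e^{KY_j}$ has null expectation at most $1$. Eqs. (1) and (13) now bound the gap at every look by
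$$K\log(\sqrt m/K)+O(K)+\log N=\frac K2\log\frac n{K^3}+O(K).\qquad∎$$

For Thm. 1, we divide time into epochs of length $L=m\lfloor n^{0.2}\rfloor$, where $m=\lfloor n^{0.6}\rfloor$.

**Lemma 10.** *Uniformly for $0<b\le\sqrt n$, there is a monitor for $L$ trials with*
$$g_k\le b+O(n^{0.31})\quad(k\le L),\qquad g_L\le\frac{8a^3VL}{27b^2}+O(\log n).$$

*Proof.* We define a classical tracking scheme, reproduce it by readings, and then add measurements that make the evidence available after every trial.

*The classical scheme.* Let $X_0$ have the Airy density $f$ of Lem. 5 with mean $b$. Let $B_1,B_2,\dots$ be independent $N(0,mV)$ variables. At step $j$, draw $(X_j,C_j)$ afresh from the conditional distribution of $(X_{j-1},B_j)$ given their sum. Then $X_j$ and $C_j$ are independent, with distributions $f$ and $N(0,mV)$. Since $X_j\ge0$,
$$\sum_{l\le j}B_l=\sum_{l\le j}C_l+X_j-X_0\ge\sum_{l\le j}C_l-X_0. \tag{14}$$
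Furthermore,
$$I(X_{j-1}+B_j;C_j)=h(X_j+C_j)-h(X_j)\le\frac{mV}2J(f)=\frac{8a^3Vm}{27b^2}. \tag{15}$$
Let $Y_0=\lceil X_0\rceil$ and $Y_j=\lfloor C_j\rfloor$ for $j\ge1$, all clipped to $[-n,n]$. Clipping affects probabilities and means by less than any inverse power of $n$.

*The readings.* The monitor generates $Y_0$ at random and makes a reading after each block of $m$ trials except the last. At time $L$ it measures $G$.

We choose the kernels inductively so that the record has the distribution of $\mathbf Y=(Y_0,\dots,Y_j)$. Along the way, we adjoin to the classical scheme variables $Z_j$. Given $\mathbf Y$, the variable $Z_j$ is distributed as $Z(\xi,\eta)$ for the current pair, and
$$\Big|Z_j-jmD-\sum_{l\le j}B_l\Big|=O(j\log n)\quad\text{except with probability }O(jn^{-20}). \tag{16}$$

Start with $Z_0=0$. The next block adds to $Z_j$ an independent sum of $m$ copies of $Z(\rho,\sigma^\uparrow)$. Couple this sum to $mD+B_{j+1}$ within $O(\log n)$. Then adjoin $G$ by Lem. 4, and generate $(X_{j+1},C_{j+1})$ with fresh randomness. Use the kernel
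$$W(y|g)=\mathbb P(Y_{j+1}=y\mid G=g,\ \mathbf Y=\mathbf y),$$
defined arbitrarily for values $g$ of probability zero. Let $\widehat W$ be $\max(W,e^{-n})$ rounded up to $e^{\delta\mathbb Z}$.

The new outcome has the required conditional distribution. We have $\mathbb E\varepsilon\le2\delta$, and $\varepsilon\le\delta$ except with probability $(2n+1)e^{-n}$. Lem. 9 supplies $Z_{j+1}$ and extends Eq. (16). Ratios of eigenvalues of $\eta$ remain in $e^{\delta\mathbb Z}\cap[e^{-n^2},e^{n^2}]$, so there are at most $N$ distinct eigenvalues. Also $\eta\ge e^{-n^2}$, so $G\le n^2$.

The outcome $Y_{j+1}$ depends on $(G,\mathbf Y)$ only through $X_j+B_{j+1}$. Eq. (15) therefore bounds $I(G;Y_{j+1}|\mathbf Y)$. By Lem. 9 and Eq. (13), the final measurement has
$$\mathbb EG\ge LD-\frac{8a^3VL}{27b^2}-O(\log n). \tag{17}$$

*The checks.* For $jm<k\le(j+1)m$, define
$$c_k=kD+\sum_{l=1}^jY_l-Y_0-n^{0.31}.$$
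After receiving trial $k$, and before any reading at that time, the monitor checks whether $G\ge c_k$ by a two-outcome projective measurement. All operators, and the weights $P(\mathbf y)$, remain those of the procedure without checks. A record with $P(\mathbf y)=0$ counts as a failure. Let $\mathbf 1_k$ indicate that no failure has occurred up to and including check $k$.

Each check commutes with the current $\eta$, so (∗) continues to hold when the checks are passed. By Eq. (13), the statistics
$$\tfrac12\big(1+e^{c_k}\mathbf 1_k\big)\ \text{ at time }k,\qquad\tfrac12\big(1+e^{G}\mathbf 1_L\big)\ \text{ at time }L \tag{18}$$
have null expectation at most $1$.

Under $\rho$, a single check inserted into the procedure without checks fails with probability $O(n^{-19})$. This follows from Eqs. (14) and (16), Lem. 4, and Hoeffding's inequality for the incomplete block, because $j\log n+\sqrt m\log n=o(n^{0.31})$.

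Now take a unitary dilation of the procedure, with purified inputs. By telescoping, inserting all the passing projections changes the state vector in norm by at most the sum of the square roots of these failure probabilities. This sum is $O(n^{-8})$. The distribution of the record is therefore changed by $O(n^{-8})$ in total variation.

Both $c_k$ and $G$ are at most $O(n^2)$, and $\log(1+e^x)\ge x^+$. The gains of the statistics in Eq. (18) are thus at least $\mathbb Ec_k-O(1)$ and $\mathbb EG-O(1)$, with expectations taken without checks. Since $\mathbb Ec_k=kD-b-O(n^{0.31})$, Eqs. (1) and (17) prove the lemma. ∎

*Proof of the upper bound in Thm. 1.* Let $b(t)=a\big(8V(n-t)/9\big)^{1/3}$. In the epoch that starts at time $t<n$, use Lem. 10 with $b=b(t)$ and a fresh memory. The epochs are independent, so their gaps add.

The function $|b'(t)|=8a^3V/(27b(t)^2)$ is increasing. A completed epoch therefore contributes at most $b(t)-b(t+L)+O(\log n)$. There are $O(n^{0.2})$ epochs. At any time in the epoch that starts at $t$, the gap is at most
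$$\big(b(0)-b(t)\big)+b(t)+O(n^{0.31})=a(8Vn/9)^{1/3}+O(n^{0.31}).\qquad∎$$

### F. Asymptotic Normality

*Proof of Thm. 3.* Run the monitors of Thm. 1 for horizons $1,2,4,\dots$ in succession. Their gaps add, so $g_k=O(k^{1/3})$. Hence
$$U_k=\frac{\log T_k-kD}{\sqrt{kV}}$$
satisfies $\mathbb E_\rho U_k\to0$.

Data processing gives $\mathbb E_\rho T_k^s\le(\mathbb Ee^{sZ(\rho,\sigma)})^k$ for $0<s\le1$. Taking $s=1/\sqrt{kV}$ shows that $\mathbb E_\rho e^{U_k}$ is bounded. The $U_k$ are therefore tight, and their positive parts are uniformly integrable. By Fatou's lemma, every subsequential limit $U$ has $\mathbb EU\ge0$.

The event $\{U_k\ge x\}$ has null probability at most $e^{-kD-x\sqrt{kV}}$. By Refs. [5, 6], any test on $k$ copies with power at least $1-\epsilon$, for fixed $0<\epsilon<1$, has null probability at least
$$\exp\big(-kD-\sqrt{kV}\,\Phi^{-1}(\epsilon)-O(\log k)\big).$$
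It follows that $\limsup_k\mathbb P_\rho(U_k\ge x)\le1-\Phi(x)$. Thus $U$ is stochastically dominated by a standard normal variable and has at least its mean. The two distributions are equal. ∎

## References

[1] Y. Zhang, S. Glancy and E. Knill, Phys. Rev. A **84**, 062118 (2011).

[2] G. Shafer, A. Shen, N. Vereshchagin and V. Vovk, Statist. Sci. **26**, 84 (2011).

[3] P. Wills, E. Knill, K. Coakley and Y. Zhang, "Performance of test supermartingale confidence intervals for the success probability of Bernoulli trials," arXiv:1709.04078.

[4] F. Hiai and D. Petz, Commun. Math. Phys. **143**, 99 (1991).

[5] K. Li, Ann. Statist. **42**, 171 (2014).

[6] M. Tomamichel and M. Hayashi, IEEE Trans. Inf. Theory **59**, 7693 (2013).

[7] M. Berta, O. Fawzi and M. Tomamichel, Lett. Math. Phys. **107**, 2239 (2017).

[8] E. Martínez Vargas et al., Phys. Rev. Lett. **126**, 180502 (2021).

[9] Y. Li, V. Y. F. Tan and M. Tomamichel, Commun. Math. Phys. **392**, 993 (2022).

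[10] J. P. Simpson, E. Palias and S. T. Jose, "Optimal error exponents for composite sequential quantum hypothesis testing," arXiv:2605.04915.

[11] "The price of learning how to measure in sequential quantum tests," arXiv:2612.47396.

[12] A. Corenflos, "An iterated-logarithm price of anytime validity for log-optimal e-processes," arXiv:2611.11874.

[13] M. Nussbaum and A. Szkoła, Ann. Statist. **37**, 1040 (2009).

[14] G. Gour, I. Marvian and R. W. Spekkens, Phys. Rev. A **80**, 012307 (2009).

[15] J. Åberg, Phys. Rev. Lett. **113**, 150402 (2014).

[16] K. Korzekwa, M. Lostaglio, J. Oppenheim and D. Jennings, New J. Phys. **18**, 023045 (2016).

[17] A. K. Gorbunov and M. S. Pinsker, Probl. Inf. Transm. **9**, 184 (1973).

[18] D. W. Berry, M. J. W. Hall, M. Zwierz and H. M. Wiseman, Phys. Rev. A **86**, 053813 (2012).

[19] F. Hansen, Proc. Natl. Acad. Sci. USA **105**, 9909 (2008).

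[20] R. L. Frank and E. H. Lieb, J. Math. Phys. **54**, 122201 (2013); S. Beigi, J. Math. Phys. **54**, 122202 (2013).

[21] M. Tomamichel, *Quantum Information Processing with Finite Resources* (Springer, 2016), Ch. 4.

[22] A. J. Stam, Inform. Control **2**, 101 (1959).

[23] J. Komlós, P. Major and G. Tusnády, Z. Wahrsch. Verw. Gebiete **32**, 111 (1975) and **34**, 33 (1976).

[24] F. Hiai and D. Petz, Linear Algebra Appl. **181**, 153 (1993).

[25] D. Sutter, M. Berta and M. Tomamichel, Commun. Math. Phys. **352**, 37 (2017).

[26] G. Lindblad, Commun. Math. Phys. **28**, 245 (1972).
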